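# Learning Without Loosening the Constraints: Sample Complexity of Proper Reinforcement Learning for Constrained MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimated model of a Constrained Markov Decision Process (CMDP) may have no feasible policy. A learner can then loosen the constraints, or keep them and look for another model in which they can be met. HasanzadeZonuzy, Bura, Kalathil and Shakkottai take the second route and obtain bounds quadratic in the number of states. Later work on the first route obtains linear bounds. We prove that this gap is inherent. Call a learner *proper* if it uses only optimal policies of feasible, time-homogeneous CMDPs with the given rewards, constraints and transition graph. Already with one constraint, proper learning takes $\Theta(|S|^2|A|H^3/\epsilon^2)$ samples from a generative model and $\tilde\Theta(|S|^2|A|H^2/\epsilon^2)$ bad episodes online. The lower bounds allow arbitrary adaptive sampling, and the upper bounds do not depend on the number of constraints. As a consequence, one constraint makes posterior sampling lose a factor $\sqrt{|S|}$ in regret. We also show that the generative lower bound holds for optimistic planning over any task-independent confidence set, and that proper learning is NP-hard.

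## 1 Introduction

CMDPs describe controllers that must earn reward while keeping expected costs, such as power or time spent in a dangerous region, below fixed thresholds [1]. Learning the transition kernel raises a difficulty that ordinary MDPs do not have: the estimated CMDP can be infeasible although the true one is feasible.

HasanzadeZonuzy et al. [2] handle this by leaving the rewards, costs and thresholds untouched and moving the kernel inside a confidence set. Their bounds are $\tilde O(|S|^2|A|H^3/\epsilon^2)$ samples with a generative model and $\tilde O(|S|^2|A|H^2/\epsilon^2)$ bad episodes online. Both are logarithmic in the number $N$ of constraints, and both exceed the unconstrained rates by a factor $|S|$. This paper determines how far they can be improved without loosening the thresholds.

**Main Contributions:**

(i) With a generative model, the sample complexity of proper learning is $\Theta(|S|^2|A|H^3/\epsilon^2)$ for every $N\ge1$. The logarithm can be removed, but the factor $|S|$ cannot. The lower bound requires only that the learner never return a policy that is infeasible under *every* kernel on the given graph.

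(ii) Online, the corresponding answer is $\tilde\Theta(|S|^2|A|H^2/\epsilon^2)$ episodes. Exact posterior sampling can have Bayesian regret $\Omega(H|S|\sqrt{|A|E})$ over $E$ episodes.

(iii) The extended linear program of [2] searches over more than the proper models, since it may add transitions and use a different kernel at each step. We prove the generative lower bound separately for this program, and for any replacement of its confidence set that is built without looking at the task.

(iv) Unless $\mathrm{NP}=\mathrm{RP}$, no proper learner runs in polynomial time.

As in [2], we assume feasibility but no Slater margin. The hard instances in (i), (ii) and (iv) have zero margin. Result (iii) holds with a large margin, even if the thresholds are loosened.

**Related Work:** Vaswani, Yang and Szepesvári [3] loosen the threshold and recover the unconstrained rate for discounted CMDPs with one constraint. Their method extends to several constraints at the price of a factor $N$ [4], and a bound linear in $|S|$ is also known online [5]. The lower bounds of [3] for exact feasibility under a Slater margin are linear in $|S|$. Quadratic lower bounds are known when one dataset must serve exponentially many rewards [6, 7]. We know of no earlier one for a single reward and a single constraint.

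Gaps between proper and improper learning are classical in supervised learning [8, 9]. The distinction between fixed and time-varying uncertain kernels comes from robust control [10], and hardness results for fixed kernels are known in verification [11]. Osband and Van Roy [12] argued that the usual confidence sets waste a factor of the dimension. Result (iii) is a rigorous form of that observation for arbitrary task-independent sets.

Our construction borrows two ideas. Trees and rare transitions are standard in MDP lower bounds [13, 14]. Sparse parity equations were used by Ben-Sasson, Harsha and Raskhodnikova [15] to build formulas that are hard to test. The new ingredient is a gadget through which one expected-cost constraint enforces an arbitrary CNF formula on the policy.

## 2 Notation and Problem Formulation

**Notation and Setup:** A CMDP is a tuple $\langle S,A,P,r,c,\bar C,s_0,H\rangle$ whose kernel, rewards and costs do not depend on time. We write $P_x$ for the next-state law of a pair $x=(s,a)$. Policies may be randomized and history-dependent. Let $V^\pi$ and $C_i^\pi$ be the expected total reward and $i$-th cost over $H$ steps from $s_0$. The problem is
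$$
\max_\pi V^\pi\quad\text{s.t.}\quad C_i^\pi\le\bar C_i,\quad i=1,\dots,N. \tag{1}
$$

**Assumption 1.** Rewards and costs lie in $[0,1]$. The learner knows everything except $P$, and also knows the transition graph $G=\{(s,a,s'):P(s'|s,a)>0\}$.

**Assumption 2.** Problem (1) is feasible. Its value is denoted by $V^*$.

Let $\mathcal P_G$ be the set of all time-independent kernels whose transition graph is $G$. A kernel is *feasible* if (1) is feasible under it.

**Proper Constrained-RL Problem:** The accuracy criterion is that of [2].

**Definition 1.** A policy is *$\epsilon$-good* if $V^\pi\ge V^*-\epsilon$ and $C_i^\pi\le\bar C_i+\epsilon$ for all $i$. An episode is *bad* if its policy is not $\epsilon$-good.

**Definition 2.** A policy is *proper* if it solves (1) under some kernel in $\mathcal P_G$. It is *plausible* if it satisfies the constraints of (1) under some kernel in $\mathcal P_G$.

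Proper policies are plausible. A policy that is not plausible is known to be unsafe before any sample is drawn. Our algorithms produce proper policies, and the matching lower bounds assume only plausibility.

For comparison, standard tools give a leading term linear in $|S|$ when neither property is required.

**Proposition 1.** For $N=1$, an $\epsilon$-good policy can be found with probability $1-\delta$ from $\tilde O(|S||A|H^2/\epsilon^2+|S|^2|A|H/\epsilon)$ episodes, and hence from $H$ times as many generative samples.

All lower bounds below assume
$$
N\ge1,\quad |S|\ge L_0,\quad |A|\ge2,\quad H\ge L_0\log|S|,\quad 0<\epsilon\le H/2000. \tag{2}
$$
Here $L_0$ is a large universal constant, and $\kappa_0>0$ will denote a small one. Complete proofs are in Section 8.

## 3 Sample Complexity of Proper Learning with a Generative Model

Let $\Delta(p,p')=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2$ and $\eta=(\epsilon/(30H))^2$. The following algorithm is Optimistic-GMBL of [2] with a different confidence set.

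**Algorithm 1 (Proper-GMBL).**

1. Set $\beta=2(|S|+\log(|S||A|/\delta))$ and $n=\lceil4\beta H/\eta\rceil$.
2. Sample every pair $n$ times and form the empirical kernel $\widehat P$.
3. Let $\mathcal M=\{\tilde P\in\mathcal P_G:\ n\,\Delta(\tilde P_x,\widehat P_x)\le\beta\text{ for all }x\}$.
4. Among the feasible members of $\mathcal M$, select one whose optimal value is within $\epsilon/2$ of the supremum. If there is none, select any feasible member of $\mathcal P_G$. Return its optimal policy.

### 3.1 PAC Analysis of Proper Learning

**Theorem 1.**

(a) For all $N$ and $0<\epsilon\le H$, Algorithm 1 returns a proper policy that is $\epsilon$-good with probability at least $1-\delta$. Its sample size is
$$
O\!\left(\frac{|S||A|H^3}{\epsilon^2}\Big(|S|+\log\frac{|A|}{\delta}\Big)\right).
$$

(b) Assume (2). Suppose a learner draws at most $\kappa_0|S|^2|A|H^3/\epsilon^2$ samples, adaptively, and returns a plausible policy $\pi$. Then on some feasible CMDP, $V^\pi<V^*-\epsilon$ with probability at least $0.9$.

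The two parts match up to constants when $\delta\le1/2$ and $\log(|A|/\delta)\le|S|$. Part (a) follows from a form of the known subadditivity of the Hellinger distance (cf. [16]).

**Lemma 1.** For any policy, any kernels $P,\tilde P$ and any function $F\in[0,1]$ of the trajectory $x_0,\dots,x_{H-1}$,
$$
|\mathbb E_PF-\mathbb E_{\tilde P}F|\le15\sqrt{\mathbb E_PY},\qquad Y=\min\Big\{1,\sum_h\Delta(P_{x_h},\tilde P_{x_h})\Big\}.
$$

For part (b), we force every plausible policy to spell out a codeword. The policy is near-optimal only if it also finds the one state-action pair whose next-state law is aligned with a codeword. There are order $|S||A|$ candidates, and examining one takes order $|S|H^3/\epsilon^2$ samples.

Let $d$ be the largest power of two with $100d\le|S|$. Set $\kappa=10^{-9}$ and
$$
K=d|A|,\quad \alpha=\frac{1000\epsilon}{H},\quad n_0=\Big\lfloor\frac{\kappa dH}{12\alpha^2}\Big\rfloor,\quad T_0=\frac{n_0K}{100},\quad \gamma=\frac1{100T_0}.
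$$
Then $\alpha\le1/2$, $\gamma\le1/4$ and $T_0=\Theta(|S|^2|A|H^3/\epsilon^2)$.

**Lemma 2.** There is a map $y\mapsto z(y)$ from $\{\pm1\}^{d/64}$ to $\{\pm1\}^d$ with the following properties.

1. Each $z_j(y)$ is a product of three entries of $y$, with repetitions allowed.
2. For uniform $y$, we have $\mathbb E\prod_{j\in I}z_j(y)=0$ whenever $1\le|I|\le\kappa d$.
3. Call the vectors $z(y)$ *codewords*, and call $v\in\{\pm1\}^d$ a *decoy* if $\langle v,z\rangle\le d/4$ for every codeword $z$. All but a fraction $e^{-d/64}$ of the vectors are decoys.

***Proof Sketch:*** Choose the triples at random and take union bounds. $\square$

Regard the entries of $z$ and $y$ as variables, with $z_j$ as variable $j$. The literal $(i,\sigma)$ asserts that variable $i$ equals $\sigma\in\{\pm1\}$. Each equation $z_j=z_j(y)$ is a conjunction of eight clauses with four literals each.

**The hard instances.** We use one cost with values in $[-3,3]$ and threshold $0$. Replacing these by $(c+3)/6$ and $H/2$ changes no feasible set. Any further constraints are vacuous. Unspecified rewards and costs are zero. At a state with two named actions, all remaining actions copy the second. Throughout, $t$ is the number of steps left, including the current one.

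*Gates.* Variable $i$ has a coin state $u_i$. The action *flip* stays at $u_i$ with probability $q_i$ and otherwise moves to a state $g$. The action *stop* moves to an absorbing state.

From $g$ the process follows $g\to g_1\to\dots\to g_6\to g_1$. Let $\psi$ have period six, with
$$
(\psi(1),\dots,\psi(6))=(-1,\ 2\gamma,\ 2,\ -1,\ -2\gamma,\ 2).
$$
State $g$ costs $\psi(1)$, and $g_k$ costs $\psi(k+1)-\psi(k)$. Thus $t\ge1$ steps from $g$ cost $\psi(t)$ in total.

Literal $(i,\sigma)$ has an entry state $\ell_{i,\sigma}$, called its *gate*, which costs $(1/2-\sigma\gamma)^2$. It leads deterministically to $u_i$, in four steps if $\sigma=+1$ and in one step if $\sigma=-1$. Every state introduced so far has reward $1$. Entering a gate with $t$ steps left therefore earns exactly $t$.

*Clauses.* From $s_0$, every action leads with probability $1/2$ to a uniformly random clause. There, a deterministic binary tree of depth two makes the policy enter the gate of one of the clause's literals.

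*Arms.* With the remaining probability $1/2$, the process enters a deterministic binary tree with $d$ leaves. The $K$ state-action pairs at these leaves are the *arms*. Arm $x$ carries a vector $v_x\in\{\pm1\}^d$ and moves to the outcome state $o_{j,\sigma}$ with probability
$$
\frac{1+\alpha\sigma v_{x,j}}{2dH},\qquad j\le d,\quad\sigma=\pm1.
$$
Otherwise, with probability $1-1/H$, it returns to its leaf through five intermediate states. At $o_{j,\sigma}$, the action *accept* leads to $\ell_{j,\sigma}$, and *decline* leads to an absorbing state with reward zero.

Before each tree we insert at most five delay states, so that gates are always entered with $t\equiv1\pmod6$. The construction uses fewer than $100d$ states. The remaining states are absorbing and unreachable.

*The prior.* Draw $y$ and an arm $x^*$ uniformly. Set $v_{x^*}=z(y)$, and give the other arms independent uniform decoys. Set $q_i=1/2+\gamma b_i$, where $b=(z(y),y)$. The graph, rewards and costs are the same for all draws.

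The key step is the next lemma. Passing twice through the same row of the kernel lets an expected cost compute a square.

**Lemma 3.** Under any kernel in $\mathcal P_G$, the least expected cost from $\ell_{i,\sigma}$ with $t\equiv1\pmod6$ steps left is nonnegative. It is zero exactly when $t\ge7$ and that kernel has $q_i=1/2+\sigma\gamma$.

***Proof Sketch:*** Two flips followed by a stop give total cost $(q_i-1/2-\sigma\gamma)^2$. The time of arrival at the coin records the sign $\sigma$. $\square$

Define
$$
w_x(\pi)=\sum_{t\ge9}\frac{t-2}{H}\,\mathbb P(\pi\text{ pulls arm }x\text{ with }t\text{ steps left}),\qquad W=\sum_xw_x(\pi).
$$
Every arm exits with probability $1/H$. Hence $w_x(\pi)$ does not depend on the draw from the prior, and $W$ does not depend on $\pi$ either. We say that $\pi$ *names* $x$ if $w_x(\pi)>W/2$. A policy names at most one arm.

**Lemma 4.** Every CMDP drawn from the prior is feasible. Every plausible policy satisfies $V^\pi\le V^*$, and satisfies $V^\pi<V^*-\epsilon$ unless it names $x^*$.

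***Proof Sketch:*** By Lemma 3, the gates used by a plausible policy agree with one assignment, and this assignment satisfies all clauses. The accepted outcomes therefore follow a codeword, which correlates poorly with every decoy. $\square$

**Lemma 5.** Let a learner draw at most $T_0$ samples, and include its random seed in its transcript. The joint law of $x^*$ and the transcript is within total variation distance $0.03$ of a law under which $x^*$ is uniform and independent of the transcript.

***Proof Sketch:*** The coin biases are too small to detect. By Lemma 2, $n_0$ samples cannot distinguish a random codeword from a random decoy. Only a hundredth of the arms can receive more than $n_0$ samples. $\square$

***Proof Sketch of Theorem 1:*** Lemma 1 controls all policies and all costs at once, which gives (a). Lemmas 4 and 5 give (b). $\square$

### 3.2 PAC Analysis of Optimism over General Confidence Sets

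We now drop properness. A *task-independent optimistic method* samples, possibly adaptively, without looking at $(r,c,\bar C)$. Still without looking, it builds a set $\mathcal M$ of kernels that contains $P$ with probability at least $0.9$, whatever $P$ is. Members of $\mathcal M$ may have any support and may depend on time. The method then maximizes the model's reward over policies and members of $\mathcal M$, subject to the model's constraints. It may first raise the thresholds by any amount. Optimistic-GMBL, with its extended linear program, follows this template.

**Theorem 2.** Assume (2). If a task-independent optimistic method draws at most $\kappa_0|S|^2|A|H^3/\epsilon^2$ samples, then on some feasible CMDP it violates a constraint by more than $\epsilon$ with probability at least $0.8$.

***Proof Sketch:*** At a rarely sampled arm, $\mathcal M$ must retain so many sign vectors that one of them is close to a random direction. Along that direction, an unsafe action looks safe. $\square$

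## 4 Sample Complexity of Proper Online Learning

Online, the learner runs one policy per episode and observes its $H$ transitions. The following variant of Online-CRL [2] is proper.

**Algorithm 2 (Proper-CRL).**

1. Let $m$ be the least positive integer with $4\beta/m\le\eta/(2H)$, where now $\beta=2(|S|+\log(2|S||A|m/\delta))$.
2. Keep only the first $m$ samples of each pair. Let $n_k(x)$ be the number kept before episode $k$.
3. In episode $k$, play the policy given by steps 3 and 4 of Algorithm 1, with $n_k(x)$ in place of $n$.

### 4.1 PAC Analysis of Proper Online Learning

**Theorem 3.**

(a) For all $N$ and $0<\epsilon\le H$, with probability at least $1-\delta$, Algorithm 2 has $\tilde O(|S|^2|A|H^2/\epsilon^2)$ bad episodes. The hidden factors do not involve $N$.

(b) Assume (2). For every learner that plays only plausible policies, there is a feasible CMDP on which it has at least $\kappa_0|S|^2|A|H^2/\epsilon^2$ bad episodes with probability at least $0.9$.

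***Proof Sketch:*** Part (a) combines Lemma 1 with a count of visits. For (b), $T_0/H$ episodes supply only $T_0$ samples, so few of their policies name $x^*$. $\square$

Exact posterior sampling draws a kernel from the posterior in each episode and solves (1) under it. It is proper whenever the prior is supported on feasible kernels with a common graph.

**Corollary 1.** Let $N,|S|,|A|,H$ satisfy (2), and let $E\ge|S|^2|A|$. For some prior on feasible CMDPs, exact posterior sampling has
$$
\mathbb E\sum_{k=1}^E(V^*-V^{\pi_k})=\Omega\big(H|S|\sqrt{|A|E}\big).
$$

Without constraints, Goo and Hong [17, Corollary D.1] bound this quantity by $\tilde O(H\sqrt{|S||A|E}+|S||A|H(|S|+H))$ for every prior. Their guarantee therefore fails once a single constraint is added.

## 5 Computational Complexity of Proper Learning

Algorithms 1 and 2 contain a nonconvex search over kernels. The gates show that this difficulty is unavoidable.

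**Theorem 4.** Let $N=1$, $|A|=2$ and $H=10$. Suppose a learner with a generative model runs in time polynomial in the bit length of its input. Suppose also that on every feasible CMDP, with probability at least $2/3$, it outputs the table of a plausible Markov policy. Then $\mathrm{NP}=\mathrm{RP}$.

***Proof Sketch:*** Put an arbitrary formula in the clause branch. A plausible policy then displays a satisfying assignment. $\square$

## 6 Conclusion

For proper learning, the rates of [2] are optimal in $|S|$, $|A|$, $H$ and $\epsilon$ up to logarithms, and their dependence on $N$ can be removed. For small $\epsilon$, the first constraint costs a factor $|S|$ and later constraints cost nothing.

The proper lower bounds use three facts: the threshold is kept exactly, the model respects the transition graph, and the model does not depend on time. Theorem 2 drops all three for task-independent optimism. We do not determine the complexity of task-aware learners that keep the thresholds but use time-varying models.

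## 7 Broader Impact

A designer may accept small accidental violations and still forbid policies that are known to be unsafe. Our results show that this requirement can be expensive in both data and computation. The examples are worst-case constructions, and those for proper learning have no safety margin. They do not predict the cost on any particular system.

## 8 Technical Appendix

### 8.1 Detailed Proofs for the Generative Model

**Proof of Lemma 1.** Let $f_h$ be the expected value of $F$ when the history $x_0,\dots,x_h$ is continued under $\tilde P$. Then $\mathbb E_Pf_0=\mathbb E_{\tilde P}F$ and $f_{H-1}=F$. Under $P$, given that history, let $f_h+e_h$ and $\Sigma_h$ be the mean and variance of $f_{h+1}$. Write $\Delta_h=\Delta(P_{x_h},\tilde P_{x_h})$.

The two conditional laws $p,\tilde p$ of $x_{h+1}$ satisfy $\Delta(p,\tilde p)=\Delta_h$, and
$$
p-\tilde p=2\sqrt p\,(\sqrt p-\sqrt{\tilde p})-(\sqrt p-\sqrt{\tilde p})^2.
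$$
Multiply by $f_{h+1}-f_h-e_h$ and sum. Cauchy–Schwarz gives $|e_h|\le2\sqrt{\Delta_h\Sigma_h}+\Delta_h$.

Let $\tau$ be the first $h$ with $\sum_{i\le h}\Delta_i>1$, or $H-1$ if there is none. Put $D=\mathbb E_PY\le1$ and $B=\mathbb E_P\sum_{h<\tau}|e_h|$. Then $\mathbb E_P\sum_{h<\tau}\Delta_h\le D$. By telescoping,
$$
\mathbb E_P\sum_{h<\tau}\Sigma_h=\mathbb E_P\sum_{h<\tau}\big(f_{h+1}^2-(f_h+e_h)^2\big)\le1+2B.
$$
Therefore
$$
B\le2\sqrt{D(1+2B)}+D\le2\sqrt D+B/2+5D,
$$
which gives $B\le14\sqrt D$. Finally, $|\mathbb E_P(f_\tau-f_0)|\le B$ and $|\mathbb E_P(F-f_\tau)|\le\mathbb P(\tau<H-1)\le D$. $\square$

**Proof of Lemma 2.** Choose all $3d$ indices independently and uniformly. For $|I|=k$, the expectation in part 2 is nonzero only if the $3k$ corresponding indices can be split into equal pairs. There are at most $(3k)^{3k/2}$ pairings, and each consists of equal pairs with probability $(64/d)^{3k/2}$. The probability that part 2 fails is thus at most
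$$
\sum_{1\le k\le\kappa d}\Big(\frac{ed}{k}\Big)^k\Big(\frac{192k}{d}\Big)^{3k/2}\le\sum_{k\ge1}\big(e\,192^{3/2}\sqrt\kappa\big)^k<1.
$$
For part 3, Hoeffding's inequality bounds the fraction of non-decoys by $2^{d/64}e^{-d/32}\le e^{-d/64}$. $\square$

**Proof of Lemma 3.** Every kernel in $\mathcal P_G$ has the same deterministic transitions, so only $q=q_i$ matters. Let $J_t$ be the least expected cost from $u_i$ with $t$ steps left. Then $J_1=0$ and
$$
J_t=\min\{0,\ qJ_{t-1}+(1-q)\psi(t-1)\}\qquad(t\ge2).
$$
Hence $J_2=-(1-q)$ and $J_3=\min\{0,(1-q)(2\gamma-q)\}$. Since $J_3\ge-2(1-q)$ and $\psi(3)=2$, we get $J_4=0$. In the same way,
$$
J_5=-(1-q),\qquad J_6=\min\{0,(1-q)(-2\gamma-q)\},\qquad J_7=0.
$$
The sequence therefore has period six.

Entering $\ell_{i,\sigma}$ with $t=1$ costs $(1/2-\sigma\gamma)^2>0$. Now let $t\ge7$. The coin is reached with $t-4\equiv3$ steps left if $\sigma=+1$, and with $t-1\equiv6$ steps left if $\sigma=-1$. The least total cost is then
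$$
(\tfrac12-\sigma\gamma)^2+\min\{0,(1-q)(2\sigma\gamma-q)\}=\min\big\{(\tfrac12-\sigma\gamma)^2,\ (q-\tfrac12-\sigma\gamma)^2\big\}.\qquad\square
$$

**Proof of Lemma 4.** Let $\pi$ satisfy the constraint under $\tilde P\in\mathcal P_G$, whose coin parameters are $\tilde q_i$. A trajectory enters at most one gate and incurs no cost before doing so. The expected cost is therefore a sum over histories that end at a gate.

By Lemma 3, every term of this sum is nonnegative. The threshold is zero, so every term vanishes. Thus, whenever $\pi$ enters $\ell_{i,\sigma}$ with positive probability, at least seven steps are left and $\tilde q_i=1/2+\sigma\gamma$. The histories of positive probability are the same under $P$ and $\tilde P$.

In particular, $\pi$ never uses both gates of one variable. Extend the literals it uses to a full assignment. Every clause is reached with positive probability and forces entry into one of its gates, so the assignment satisfies all clauses. Its first $d$ entries form a codeword $z$, and $\pi$ accepts only at the states $o_{j,z_j}$.

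The clause branch contributes an expected reward $R$ that does not depend on the policy. Arm $x$ moves to $\{o_{j,z_j}:j\le d\}$ with probability $(1+\alpha\langle v_x,z\rangle/d)/(2H)$. Consequently,
$$
V^\pi\le R+\sum_x\frac{w_x(\pi)}2\Big(1+\frac{\alpha\langle v_x,z\rangle}{d}\Big)\le R+\frac{(1+\alpha)W}{2}-\frac{3\alpha}{8}\big(W-w_{x^*}(\pi)\big). \tag{3}
$$

Now consider the following policy. In each clause it selects a literal that is true under $b$. In the other branch it always pulls $x^*$, and it accepts exactly at the states $o_{j,z_j(y)}$, provided the gate will be reached with $t\ge7$. After entering a gate it minimizes cost.

This policy has true cost zero and value $R+(1+\alpha)W/2$. The CMDP is therefore feasible. Since feasible policies are plausible, (3) shows that this value equals $V^*$.

It remains to bound $W$. The first pull occurs with $t_0\ge H-6-\log_2d\ge3H/4$ steps left. Keeping only the pulls numbered $i\le H/24$ gives
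$$
W\ge\frac12\sum_{0\le i\le H/24}\Big(1-\frac1H\Big)^i\frac{t_0-6i-2}{H}\ge\frac12\cdot\frac H{24}\cdot\frac{23}{24}\cdot\frac13\ge\frac H{160}. \tag{4}
$$
If $\pi$ does not name $x^*$, then (3) and (4) give $V^*-V^\pi\ge3\alpha H/2560>\epsilon$. $\square$

**Proof of Lemma 5.** *One arm.* Let $Q_1$ be the law of $n_0$ samples from an arm whose vector is $z(y)$ with $y$ uniform. Let $Q_0$ be the corresponding law when its vector $v$ is uniform on $\{\pm1\}^d$.

Condition on which samples exit and on their indices $j$. This information has the same law for every vector. Let $n_j$ count the exits with index $j$. Given $v$, the signs of these exits are independent with mean $\alpha v_j$.

Under $Q_0$, let $\mu_j$ be the posterior mean of $v_j$. Given the conditioning, the $\mu_j$ are independent and centered. Each observed sign carries at most $\alpha^2$ nats of information about $v_j$, so Pinsker's inequality gives $\mathbb E\mu_j^2\le2\alpha^2n_j$. By Bayes' rule,
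$$
\frac{dQ_1}{dQ_0}=\mathbb E_y\prod_j\big(1+z_j(y)\mu_j\big)=\sum_I\Big(\mathbb E_y\prod_{j\in I}z_j(y)\Big)\prod_{j\in I}\mu_j.
$$
The products $\prod_{j\in I}\mu_j$ are orthogonal. By Lemma 2, their coefficients vanish for $1\le|I|\le\kappa d$.

The multinomial counts satisfy $\mathbb E\prod_{j\in I}n_j\le(n_0/(dH))^{|I|}$, and $2\alpha^2n_0/(dH)\le\kappa/6$. Averaging over the conditioning yields
$$
\chi^2(Q_1\|Q_0)\le\sum_{k>\kappa d}\binom dk\Big(\frac\kappa6\Big)^k\le\sum_{k>\kappa d}\Big(\frac e6\Big)^k\le2^{1-\kappa d}.
$$
Replacing the uniform vector by a uniform decoy changes $Q_0$ by at most $e^{-d/64}$ in total variation. For large $L_0$, the first $n_0$ samples from a random codeword and from a random decoy can thus be coupled to agree with probability at least $0.99$.

*All arms.* We modify the experiment twice. Neither modification changes the graph, so every finite transcript is one that the learner could already have seen.

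First make all coins fair. Coupling sample by sample shows that this changes the joint law by at most $T_0\gamma=0.01$. The variable $y$ now affects only arm $x^*$.

Next replace $v_{x^*}$ by an independent uniform decoy. In this last experiment, $x^*$ is uniform and independent of the transcript. To compare it with the preceding one, draw an infinite list of samples for each pair in advance. Use the same seed, the same lists for all pairs other than $x^*$, and the coupling above for the first $n_0$ entries at $x^*$.

The two transcripts agree unless that coupling fails or the last experiment samples $x^*$ more than $n_0$ times. By independence, the latter event has probability at most $T_0/(n_0K)=0.01$. The three errors sum to $0.03$. $\square$

**Proof of Theorem 1.** (a) Agrawal [18] proves that the empirical law $\hat p$ of $n$ independent samples from a law $p$ on $|S|$ points satisfies
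$$
\mathbb E\,e^{\lambda n\mathrm{KL}(\hat p\|p)}\le(1-\lambda)^{-(|S|-1)}\qquad(0\le\lambda<1).
$$
Taking $\lambda=1/2$ and using $\Delta\le\mathrm{KL}$, we obtain
$$
\mathbb P\big(n\Delta(\hat p,p)>2(|S|+\log(1/\delta'))\big)\le\delta'. \tag{5}
$$
Thus $P\in\mathcal M$ with probability at least $1-\delta$. On that event, the selected kernel $\tilde P$ has optimal value at least $V^*-\epsilon/2$. Since $\sqrt\Delta$ is a metric, $\Delta(P_x,\tilde P_x)\le4\beta/n\le\eta/H$ for all $x$. By Lemma 1, the expected reward and every expected cost differ between the two kernels by at most $15H\sqrt\eta=\epsilon/2$. The output is therefore $\epsilon$-good.

(b) Choose $\kappa_0$ so that the budget is at most $T_0$. By Lemma 5, the output names $x^*$ with probability at most $0.03+1/K\le0.1$. Lemma 4 gives the claim on average over the prior, and hence for some CMDP in its support. $\square$

**Proof of Theorem 2.** Keep only the arm branch of the construction, and make the outcome states absorbing. At $s_0$, the action *enter* leads to the tree, and *quit* leads to an absorbing state $\bot$. Let the budget be at most $T_0$.

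*The confidence set is large.* Give the arms independent uniform vectors. By averaging, we can fix an arm $x$ and the vectors of all other arms so that, with $v_x$ uniform, $x$ receives at most $T_0/K$ samples in expectation.

One sample from $x$ has relative entropy at most $\alpha^2/H$ with respect to the row with $\alpha=0$. By the chain rule, the mutual information $\mathcal I$ between $v_x$ and the transcript satisfies
$$
\mathcal I\le\frac{T_0\alpha^2}{KH}\le\frac{\kappa d}{1200}.
$$
Let $Z$ be the set of vectors for arm $x$ whose kernels belong to $\mathcal M$. Consider the event that $v_x\in Z$ and $|Z|\le2^de^{-d/200}$. If $v_x$ were independent of the transcript, its probability would be at most $e^{-d/200}$. By data processing, its actual probability is at most $200(\mathcal I+\log2)/d\le0.01$. Since $\mathbb P(v_x\in Z)\ge0.9$, we have $|Z|>2^de^{-d/200}$ with probability at least $0.89$.

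Let $\xi$ be an independent uniform sign vector, and let $f(\xi)$ be its Hamming distance to such a set $Z$. McDiarmid's inequality gives
$$
e^{-d/200}<\mathbb P(f=0)\le e^{-2(\mathbb Ef)^2/d},
$$
so $\mathbb Ef\le d/20$. A second application gives $\mathbb P(f>d/8)\le e^{-d/100}$. Also, $\mathbb P(|\langle v_x,\xi\rangle|>d/4)\le2e^{-d/32}$. Hence, with probability at least $0.8$,
$$
|\langle v_x,\xi\rangle|\le d/4\qquad\text{and}\qquad\langle v',\xi\rangle\ge3d/4\ \text{ for some }v'\in Z. \tag{6}
$$
Fix $v_x$ and $\xi$ for which this probability remains at least $0.8$.

*The task.* Give reward $0$ to *quit* and reward $1$ to everything else. Assign cost $-1$ to $\bot$, cost $1$ to every arm other than $x$, and cost $-\sigma\xi_j$ to $o_{j,\sigma}$. These choices do not affect the law of $\mathcal M$.

Entering and always pulling $x$ costs $-\alpha W'\langle v_x,\xi\rangle/d$, where
$$
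W'=\sum_{i\ge0:\ 6i<t_0}\Big(1-\frac1H\Big)^i\frac{t_0-6i-1}{H}.
$$
As in (4), $H/80\le W'\le H$. A pull of any other arm costs $1$ and recovers at most $\alpha$ in expectation. So every policy that enters has true cost at least $-\alpha W'|\langle v_x,\xi\rangle|/d$.

Set $\bar C=-3\alpha W'/4$. Quitting is then feasible with a margin of order $H$. On event (6), entering and always pulling $x$ is feasible in the model $v'$, and it earns the largest possible reward $H$. Every maximizer therefore enters with probability one, even if the threshold is raised. Its true violation is at least $\alpha W'/2$. After the costs are rescaled to $[0,1]$, the violation is at least $\alpha H/320>\epsilon$. $\square$

### 8.2 Detailed Proofs for Online Learning

**Proof of Theorem 3.** (a) Apply (5) to every pair and every sample size up to $m$. With probability at least $1-\delta/2$, the true kernel lies in every confidence set. On this event, the kernel selected in episode $k$ satisfies
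$$
\Delta(P_x,\tilde P_x)\le\frac{4\beta}{\max\{1,n_k(x)\}}.
$$
Let $\nu_k(x)$ count the visits to $x$ in episode $k$, and put
$$
X_k=\min\Big\{1,\sum_{x:\,n_k(x)<m}\frac{4\beta\,\nu_k(x)}{\max\{1,n_k(x)\}}\Big\}.
$$
Pairs with $m$ samples contribute at most $\eta/2$ to the quantity $Y$ of Lemma 1, so $Y\le X_k+\eta/2$. As in Theorem 1(a), episode $k$ can be bad only if $a_k:=\mathbb E[X_k\mid\text{past}]$ exceeds $\eta/2$.

For integers $n,\nu\ge0$,
$$
\min\Big\{1,\frac{\nu}{\max\{1,n\}}\Big\}\le2\log_2\frac{n+\nu+1}{n+1}.
$$
Telescoping gives $\sum_kX_k\le B:=8\beta|S||A|\log_2(m+H)$.

Since $e^{-X}\le1-X/2$ on $[0,1]$, the process $\exp\sum_{i\le k}(a_i/2-X_i)$ is a supermartingale. By Ville's inequality, $\sum_ka_k\le2B+2\log(2/\delta)$ with probability at least $1-\delta/2$. The number of bad episodes is then at most $4(B+\log(2/\delta))/\eta$. This is the claimed bound, because $m$ is polynomial in $|S|,|A|,H,1/\epsilon$ and $1/\delta$.

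(b) Consider any $E\le T_0/H$ episodes. They can be simulated with $T_0$ adaptive samples, so Lemma 5 applies. When $x^*$ is independent of the transcript, the expected number of episodes whose policy names it is at most $E/K$.

By Markov's inequality and Lemma 5, with probability at least $1-2/K-0.03\ge0.9$, at least $E/2$ of the policies fail to name $x^*$. By Lemma 4, each of these loses more than $\epsilon$ in value. Take $E=\lfloor T_0/H\rfloor$ and fix a CMDP from the prior for which the probability is at least $0.9$. $\square$

**Proof of Corollary 1.** Use the prior above with $\epsilon=\kappa_1H|S|\sqrt{|A|/E}$. For a small universal $\kappa_1$, condition (2) holds and $E\le T_0/H$. Posterior sampling plays plausible policies, so by Lemma 4 every term of its regret is nonnegative. By the proof of Theorem 3(b), its expected regret is at least $0.45\,\epsilon E$. $\square$

### 8.3 Detailed Proofs for Theorem 4 and Proposition 1

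**Proof of Theorem 4.** Take a 3-CNF formula of length $L\ge2$. Repeat literals and clauses so that every clause has four literals and the number of clauses is a power of two. Build only its gates and clause branch, with $\gamma=2^{-L}$, and let $s_0$ lead to a uniformly random clause. With $H=10$ and no delay states, every gate is entered with seven steps left.

If an assignment $b$ satisfies the formula, the kernel with $q_i=1/2+\gamma b_i$ is feasible by Lemma 3. Run the learner up to its time bound, answering its queries with fair coins. This changes the law of its output by at most $\mathrm{poly}(L)\,2^{-L}$. For large $L$, it therefore returns a plausible policy with probability at least $1/2$.

For each clause, read off a literal that the policy selects with positive probability. As in Lemma 4, these literals are consistent and satisfy the formula. We accept only after checking this, so an unsatisfiable formula is never accepted. Thus 3-SAT is in RP. $\square$

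**Proof of Proposition 1.** Zhang, Ji and Du [19] give an algorithm for time-homogeneous MDPs with total reward at most $H$. With high probability, its regret over $E$ episodes is $\tilde O(H\sqrt{|S||A|E}+H|S|^2|A|)$.

Let $a=\epsilon/3$. For $\lambda\in[0,1]$, run that algorithm with reward $(1-\lambda)r+\lambda(1-c)$ and mix its policies uniformly. Within the stated budget, this yields a policy $\pi_\lambda$ that is $a/2$-optimal for $(1-\lambda)V-\lambda C$. A further $\tilde O(H^2/a^2)$ episodes give an estimate $\hat C_\lambda$ of its cost with error at most $a$.

If $\hat C_0\le\bar C+2a$, return $\pi_0$. Otherwise, note that $\hat C_1\le\bar C+2a$ by feasibility. Bisection with $O(\log(H/a))$ calls finds $\lambda<\lambda'\le\lambda+a/(4H)$ such that
$$
\hat C_\lambda>\bar C+2a\ge\hat C_{\lambda'}.
$$
Both policies are $a$-optimal at $\lambda$. Return the mixture whose estimated cost is $\bar C+2a$. Its true cost lies in $[\bar C+a,\bar C+3a]$. Comparison with an optimal feasible policy gives $(1-\lambda)(V^*-V)\le a-\lambda a$. Since $\lambda<1$, we conclude that $V^*-V\le a$. A union bound over the calls completes the proof. $\square$
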